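\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\V}{\mathbf{V}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A random consensus value for opinion dynamics with asynchronous random
interactions among initially isolated agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gianfelice and Scola studied a version of Krause's model in which, at each
step, every communication channel is resampled and is open with a probability
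$p$ depending on the distance between two opinions. They proved consensus and a
deterministic mean-field limit, and left open the asynchronous model, in which
one channel is resampled per step. We show that their description of the large
system does not extend to it. We consider $N$ initially isolated agents with
equal confidence weights, whose opinions are sampled from a law $\mu$ on
$[0,1]$ having $0$ and $1$ in its support. We take $p$ Lipschitz and strictly
decreasing, with $p(0)=1$ and $p(1)>0$. Then the diameter of the opinions drops
from nearly $1$ to nearly $0$ at time $(1+o(1))N\log N/p(1/2)$. As
$N\to\infty$, the consensus value converges in law to a non-degenerate
distribution, symmetric about $1/2$, which depends on $p$ but not on $\mu$. For
$p\equiv1$ we compute the limit law explicitly; its variance is $2\log(4/3)$
times that of $\mu$.
\end{abstract}

\tableofcontents

\begin{description}
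\item[AMS subject classification:] {\small 91D30, 60J20, 05C80.}
\item[Keywords and phrases:] {\small Opinion dynamics, consensus, asynchronous
dynamics, mean-field limit, cutoff, random directed graphs.}
\end{description}

\section{Introduction, notations and results}

Models of opinion dynamics based on local averages, such as Krause's
\cite{Kr}, raise two basic questions. The first is whether, and how fast, the
agents come to agree. The second is whether the outcome in a large population
can be predicted from the initial distribution of the opinions.

Gianfelice and Scola \cite{GS} address both questions for a model in which the
directed communication channels are switched on and off at random, with
probabilities depending on the opinions. They prove that consensus is reached
at a geometric rate, from any initial state of the channels, provided the two
most distant agents have a positive probability of communicating. They also
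prove that, as the number of agents diverges, the empirical distribution of the
opinions follows a deterministic evolution which converges to a Dirac mass. In
their model all channels are resampled at each step. In the introduction of
\cite{GS} they propose the \emph{asynchronous} variant, where the opinions
follow the same rule but only one uniformly chosen channel is resampled per
step, and they leave it open.

The known results on related models suggest that asynchronous updating should
be harmless. Opinion dynamics driven by random pairwise meetings have
deterministic mean-field limits \cite{CF}, \cite{GGL}. For randomized averaging
with i.i.d.\ updates the consensus value is random \cite{PTJ}, but its mean
square deviation from the initial average is $O(1/N)$ for asymmetric gossip
\cite{FZ} and, more generally, for unbiased schemes with few or weakly
correlated simultaneous updates \cite{FH}. Almost sure convergence for a class
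of state-dependent random averaging processes is proved in \cite{TL}.

In this paper we determine the consensus time and the consensus value of the
asynchronous model, for agents with equal confidence weights who are initially
isolated. Consensus is still reached, but its value stays random as
$N\to\infty$. When closer opinions communicate strictly more easily, its limit
law retains nothing of the initial distribution except the two endpoints of the
support.

More precisely, call \emph{holdout} an agent that has not yet listened to
anybody else. After order $N\log N$ steps a holdout is heard through order
$\log N$ of the order $N\log N$ open channels, so it drags the population
towards its own opinion at a rate of order $1/N$ per step. It remains a holdout
for order $N$ further steps. Hence each of the last few holdouts has a
macroscopic effect. Moreover, the holdouts that last longest are those farthest
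from the prevailing opinion. This selects the two extreme opinions and
equalizes their numbers.

For averaging on a fixed network, Golub and Jackson \cite{GJ} showed that the
law of large numbers fails when some agents keep a non-vanishing influence. The
success of extremists endowed with low uncertainty was observed numerically in
\cite{DAWF}. Here all agents obey the same rule, and the dynamics itself
produces the influential ones.

In the rest of the section we fix the notation, define the model and state the
results.

\subsection{Notations}

We set $\V:=\{1,\dots,N\}$ and $L:=\log N$. An event holds \emph{w.h.p.} if its
probability tends to $1$ as $N\to\infty$. For random quantities $o(\cdot)$ is
meant in probability. The positive constants $c,C$ may change from line to line
and may depend on the fixed parameters, but not on $N$.

If $f$ is a vector indexed by a finite set, $\bar f$ is its mean,
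$\osc f:=\max f-\min f$, and $\|f\|_2$ is its $L^2$ norm for the uniform
probability. We write $\one$ for the vector of ones and $\|M\|$ for the
Euclidean operator norm of a matrix. Inequalities between vectors or matrices
are entrywise. The integral of $f$ against a measure $\nu$ is $\nu[f]$.

\subsection{Description of the model and results}

\subsubsection{Beliefs dynamics}

The state of the system consists of the opinions $X(t)\in[0,1]^{\V}$ and of a
$0$--$1$ matrix $\omega_t$ with unit diagonal. If $\omega_t(v,u)=1$ we say that
the pair $(v,u)$ is \emph{open} and that $v$ \emph{listens} to $u$ (this is the
transpose of the convention in \cite{GS}). All confidence weights are equal to
$1$, so that
\begin{equation}
X(t+1)=P(\omega_t)X(t)\ ,\qquad
P(\omega)(v,u):=\frac{\omega(v,u)}{\sum_{z}\omega(v,z)}\ .
\end{equation}
The convex hull of the opinions can only shrink. In particular the diameter
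$W(t):=\osc X(t)$ is non-increasing.

\subsubsection{Communication channels dynamics}

At step $t$ a pair $(v,u)$ is drawn uniformly from $\V\times\V$. We set
$\omega_{t+1}(v,u)=1$ with probability $p(|X_v(t)-X_u(t)|)$, and
$\omega_{t+1}(v,u)=0$ otherwise. The other entries do not change. The following
assumption is in force throughout.

\begin{assumption}\label{a1}
The function $p$ is Lipschitz and non-increasing on $[0,1]$, with $p(0)=1$ and
$q:=p(1)>0$. The matrix $\omega_0$ is the identity. The initial opinions
$x_v:=X_v(0)$ lie in the support of a probability measure $\mu$ on $[0,1]$, and
$N^{-1}\sum_v\delta_{x_v}$ converges weakly to $\mu$.
\end{assumption}

The last condition holds almost surely for an i.i.d.\ sample from $\mu$.

For fixed $N$ consensus is immediate. In any $N^2$ consecutive steps all pairs
are opened with conditional probability at least $(q/N^2)^{N^2}$, and then the
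next step makes all opinions equal. We denote the common final opinion by
$X^\infty$ and set $t_\varepsilon:=\min\{t:W(t)\le\varepsilon\}$.

\subsubsection{Results for the very large system}

\begin{assumption}\label{a2}
The function $p$ is strictly decreasing and $0,1\in\supp\mu$.
\end{assumption}

\begin{theorem}\label{main}
Let Assumptions \ref{a1} and \ref{a2} hold and put $\theta:=p(1/2)$. As
$N\to\infty$:
\begin{enumerate}
\item[(i)] for every $\varepsilon\in(0,1)$,
$t_\varepsilon/(N\log N)\to1/\theta$ in probability;
\item[(ii)] for every $\sigma\in(0,1/\theta)$,
$N^{-1}\sum_v|X_v(\lfloor\sigma N\log N\rfloor)-1/2|\to0$ in probability;
\item[(iii)] $X^\infty$ converges in law to a probability measure $\nu_p$ which
depends only on $p$. This measure is symmetric about $1/2$ and satisfies
\begin{equation}\label{tail}
\nu_p([0,\varepsilon])=\nu_p([1-\varepsilon,1])\ge\tfrac12\,
\varepsilon^{1/\theta}\ ,\qquad0<\varepsilon<1\ .
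\end{equation}
\end{enumerate}
\end{theorem}

To describe $\nu_p$, consider the Markov process $(a,b,m)$ on
$\mathbb{Z}_+^2\times[0,1]$ given by
\begin{equation}\label{limit}
\dot m=\theta\,[\,b(1-m)-am\,]\ ,\qquad
\begin{cases}
a\to a-1&\text{at rate }a\,p(m)\ ,\\
b\to b-1&\text{at rate }b\,p(1-m)\ .
\end{cases}
\end{equation}
Let $\nu_{a,b,m}$ be the law of the final value of $m$ when the process starts
at $(a,b,m)$. Then $\nu_p=\lim_{a\to\infty}\nu_{a,a,1/2}$; the existence of the
limit is part of Proposition \ref{entrance}.

The randomness of the limit persists when the channels ignore the opinions.

\begin{theorem}\label{flat}
Let Assumption \ref{a1} hold with $p\equiv1$. Then $X^\infty$ converges in law
to
\begin{equation}\label{gem}
\sum_{k\ge1}U_1\cdots U_{k-1}(1-U_k)\,\frac{\xi_1+\dots+\xi_k}{k}\ ,
\end{equation}
where the $U_k$ are uniform on $[0,1]$, the $\xi_k$ have law $\mu$, and all are
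independent. The variance of (\ref{gem}) is $2\log(4/3)\Var\mu$.
\end{theorem}

\begin{remark}
Take $\mu=(1-\alpha)\delta_0+\alpha\delta_1$ and $p$ as in Theorem \ref{main}.
In the mean-field limit of \cite{GS}, all opinions are at most $\alpha/q$ after
one averaging step, and so is the deterministic consensus value. In the
asynchronous model, from the same initial state, the limit law is $\nu_p$ for
every $\alpha\in(0,1)$. A minority of one percent thus has exactly the same say
as the majority. Since $\nu_p$ is not a Dirac mass, no rescaling of time gives
a deterministic limit that describes the formation of consensus.
\end{remark}

The condition $0,1\in\supp\mu$ is a normalization: any non-degenerate $\mu$
satisfies it after an affine change of the opinions and the corresponding
rescaling of $p$. Some restriction on $\omega_0$ is necessary, because from the
complete graph the agents agree on their mean in one step. We do not treat
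other initial graphs or unequal weights.

Section \ref{finite} reduces the system to its holdouts. The main task is to
compute the influence of each holdout, by means of a random walk run backwards
in time. The closest earlier result is due to Cooper and Frieze \cite{CoF}.
They show that, on a fixed random digraph with independent edges above the
connectivity threshold, the stationary measure is asymptotically proportional
to the in-degree at almost all vertices. Our graph is not yet strongly
connected, changes in time and depends on the opinions, so we use a different
argument. One step of it is the leave-one-out device, used for stationary
measures in \cite{CFMW}. Section \ref{large} analyses the holdouts and proves
the theorems.

\section{Finite system evolution}\label{finite}

In this section only Assumption \ref{a1} is used.

We pass to continuous time. Attach to each pair $(v,u)$ an independent Poisson
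process of rate $1/N$. Its points, called \emph{proposals}, carry independent
marks uniform on $[0,1]$. Each proposal triggers one step of the dynamics. It
is \emph{accepted}, and the pair is set open, if its mark is at most the value
of $p(|X_v-X_u|)$ just before the step. Proposals arrive at total rate $N$.
From now on $X(s)$, $W(s)$ and $\omega_s$ are right-continuous functions of the
continuous time $s$. We work up to time $S:=\lceil2L/q\rceil$.

An agent $i$ is a \emph{holdout} at time $s$ if no proposal $(i,u)$ with
$u\ne i$ has been accepted by then. Its opinion is then still $x_i$. Let
$\HH(s)$ be the set of holdouts, $n(s):=|\HH(s)|$, and
$T_R:=\inf\{s:n(s)=R\}$. Put
\begin{equation}
\lambda_s(x):=\frac1N\Big(\sum_up(|x-X_u(s)|)-1\Big)\ ,\qquad
h_s(x):=\int_0^s\lambda_r(x)\,dr\ ,
\end{equation}
and
\begin{equation}
h_*(s):=\min_{x\in\supp\mu}h_s(x)\ ,\qquad\theta_s:=h_*(s)/s\ .
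\end{equation}
Both $\lambda_s$ and $\theta_s$ take values in $[q-1/N,1]$. A holdout $i$
leaves $\HH$ at rate $\lambda_s(x_i)$.

Define $\hat m(0):=1/2$, and let $\hat m$ change only at proposal times $r$,
according to
\begin{equation}\label{mhat}
\hat m(r)=\hat m(r-)+\frac{\theta_r}{N}\sum_{i\in\HH(r-)}
\big(x_i-\hat m(r-)\big)\ .
\end{equation}
The aim of this section is the following result.

\begin{proposition}\label{reduction}
W.h.p.\ $L/2\le T_0\le S-1$. Moreover, for every $\sigma>0$,
\begin{equation}\label{red1}
\sup_{\sigma L\le s\le S}\frac1N\sum_v|X_v(s)-\hat m(s)|=o(1)\ ,
\end{equation}
and
\begin{equation}\label{red2}
\max_v|X_v(T_0+1)-\hat m(T_0)|=o(1)\ .
\end{equation}
In particular $X^\infty=\hat m(T_0)+o(1)$.
\end{proposition}

\subsection{The graph of the proposals}

Fix $\sigma,\eta\in(0,1/4)$ and $\delta\in(0,\sigma/8)$, and put
$s_0:=\delta L$. In Lemma \ref{reference} we will take $\delta$ small in terms
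of $\sigma,\eta,q$. Let $A_s$ be the $0$--$1$ matrix of the pairs proposed by
time $s$, with ones on the diagonal, and let $A:=A_S$. Then
$\omega_s\le A_s$.

Let $B$ be the set of $v$ for which fewer than $q\delta L/4$ pairs $(v,u)$,
$u\ne v$, receive a proposal with mark at most $q$ before time $s_0/2$. Such
proposals are always accepted. Put $G:=\V\setminus B$. Let $B'$ be the set of
$v$ such that, for $s=s_0$ or for some integer $s\le S$, the number of pairs
$(v,u)$ proposed by time $s$ differs from $s$ by more than $\delta L$.

\begin{lemma}\label{graph}
There are $C_0$, depending only on $q$, and $\epsilon(\delta)$, tending to $0$
with $\delta$, such that w.h.p.\ the following hold.
\begin{enumerate}
\item[(a)] The row and column sums of $A$ are at most $C_0L$, and those of
$A_{s_0}$ are at most $\epsilon(\delta)L$. Every unit subinterval of $[0,S]$
contains between $N/2$ and $2N$ proposals. Also $|B|\le N^{1-c}$.
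\item[(b)] In each row and each column, at most one proposal up to time $S$
concerns a pair already proposed. In the rows indexed by $B$ there is none.
\item[(c)] For every $z\in\V$,
$\sum_{b\in B\cup B'}\big(A^2(z,b)+A^2(b,z)\big)\le C$.
\item[(d)] The graph induced by $A$ on $B$ has no directed cycles other than
loops, and its weakly connected components have at most $C$ vertices.
\end{enumerate}
\end{lemma}

\begin{proof}
The event $\{v\in B\cup B'\}$ depends only on the proposals in row $v$. By
Chernoff's bound it has probability at most $N^{-c}$, even conditionally on the
proposals of a bounded number of pairs. Markov's inequality gives the bound on
$|B|$. The rest of (a) follows from Chernoff's bound. For $A_{s_0}$, note that
a Poisson variable of mean $\delta L$ exceeds $\epsilon L$ with probability at
most $(e\delta/\epsilon)^{\epsilon L}$.

A given row or column contains one repetition with probability $O(L^2/N)$ and
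two with probability $O(L^4/N^2)$. A given row contains a repetition and is
indexed by $B$ with probability $O(L^2N^{-1-c})$. This proves (b).

In the undirected graph underlying $A$, consider the trees with at most $2j+1$
vertices, $j$ of which are in $B\cup B'$. Their expected number is
$O(NL^{2j}N^{-cj})$, which vanishes for a fixed $j>1/c$. This bounds the
components in (d), and also the number of vertices of $B\cup B'$ within
distance two of any vertex. The expected number of pairs of vertices, distinct
or not, joined by directed two-step paths through three different further
vertices is $O(L^6/N)$. So the entries of $A^2$ are bounded, and (c) follows.
Finally, the expected number of directed cycles in $B$ of a given bounded
length $l\ge2$ is $O((LN^{-c})^l)$.
\end{proof}

Note that $A\le A^2$. On the event of the lemma, during $[s_0/2,S]$ every agent
of $G$ listens to at least $cL$ agents of $G$, and all holdouts are in $B$.
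Every agent of $B$ that is not a holdout listens to some other agent.

Seginer's theorem \cite[Theorem 1.1]{Se} concerns a matrix with i.i.d.\ centred
entries. It bounds the expected operator norm by a universal constant times the
sum of the expected maximal Euclidean norms of the rows and of the columns.
Hence, if $M$ is an $N\times N$ matrix with i.i.d.\ Bernoulli entries of mean
$\rho\le S/N$, then $\mathbb{E}\|M-\rho\one\one^{\top}\|=O(\sqrt L)$. In
particular
\begin{equation}\label{seginer}
\|M-\rho\one\one^{\top}\|\le L^{2/3}\quad\text{w.h.p.},
\end{equation}
also when the diagonal of $M$ is replaced by ones.

It follows that w.h.p.\ every matrix $M$ with $|M|\le A$ and at most
$\gamma NL$ non-zero entries satisfies
\begin{equation}\label{sparse}
\|M\|\le C\gamma^{1/4}L+L^{2/3}\ .
\end{equation}
Indeed, the rows with at most $\sqrt\gamma L$ non-zero entries form a matrix of
norm at most $(\sqrt\gamma L\cdot C_0L)^{1/2}$, by the Schur test. There are at
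most $\sqrt\gamma N$ other rows. By (\ref{seginer}), the corresponding rows of
$A$ form a matrix of norm at most $S\gamma^{1/4}+L^{2/3}$.

\subsection{Agreement among most of the agents}

\begin{lemma}\label{bulk}
W.h.p., $|X_u(s)-X_v(s)|\le C/L$ for all $u,v\in G$ and $s\in[s_0,S]$.
\end{lemma}

\begin{proof}
For a step at time $r\in(s_0/2,S]$, let $\tilde P$ be the stochastic matrix
obtained by restricting $\omega_{r-}$ to $G\times G$ and normalizing the rows.
Let $A^-$ be the matrix of the pairs that receive exactly one proposal by time
$S$, this proposal coming before $s_0/2$ with mark at most $q$. On $G\times G$
we have $A^-/(C_0L)\le\tilde P\le A/(cL)$. By (\ref{seginer}) for $A^-$ and
$A$, for every $f\ge0$ on $G$ there is $e\ge0$ such that
\begin{equation}\label{sandwich}
c_1\bar f-e\le\tilde Pf\le C_1\bar f+e\ ,\qquad
\|e\|_2\le CL^{-1/3}\|f\|_2\ ,
\end{equation}
with constants $c_1\le1\le C_1$. Define
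\[
[f]:=\inf\{\osc f'+8C_1\|f''\|_2:\ f=f'+f''\}\ .
\]
Suppose $0\le f'\le1$ and apply (\ref{sandwich}) to whichever of $f'$ and
$1-f'$ has mean at least $1/2$. This writes $\tilde Pf'$ as a vector of
oscillation at most $1-c_1/2$ plus a vector of norm $o(1)$. Applying
(\ref{sandwich}) to $|f''|$ writes $\tilde Pf''$ as a vector of oscillation at
most $2C_1\|f''\|_2$ plus a vector of norm $o(1)\|f''\|_2$. Therefore
$[\tilde Pf]\le(1-c_1/4)[f]$ for every $f$. Since
$[f]\le\osc f\le C\sqrt N\,[f]$, there is $j=O(L)$ such that every product of
$j$ of these matrices reduces the oscillation by a factor $N$.

On $G$ we have $X(r)=\tilde PX(r-)+g$, where
$|g(v)|\le CL^{-1}\sum_{b\in B}A(v,b)$. By Lemma \ref{graph}(c),
$\|g\|_\infty\le C/L$. For the same reason $\|\tilde P'g\|_\infty\le C/L^2$ for
the matrix $\tilde P'$ of any later step. Iterating over the last $j$ steps
before $s$ bounds the oscillation of $X(s)$ on $G$ by $1/N+C/L+Cj/L^2$.
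\end{proof}

Since $p$ is Lipschitz and $p(0)=1$, there is $C_2$ such that w.h.p.\ every
proposal in $G\times G$ during $(s_0,S]$ with mark at most $1-C_2/L$ is
accepted. So at most $(\delta+o(1))NL$ proposals are rejected by time $S$.
Their number does not depend on $\delta$, which is arbitrary. Hence
\begin{equation}\label{rejected}
\text{the number of proposals rejected by time $S$ is $o(NL)$.}
\end{equation}

For an integer $k\le S$, let $F_k$ be the $0$--$1$ matrix of the pairs having a
proposal in $(s_0,S]$ whose mark exceeds $1-C_2/L$ or whose time lies in
$[k-2,k+2]$. Put $\beta_k(v):=1+\sum_u(F_k(v,u)+F_k(u,v))$. Then w.h.p.
\begin{equation}\label{beta}
\sum_v\beta_k(v)A(v,z)\le CL\qquad\text{for all $k$ and $z$.}
\end{equation}
To see this, condition on the proposals in column $z$. They determine the set
of at most $C_0L$ agents $v$ with $A(v,z)=1$, and they contribute $O(L)$ to the
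sum. The other entries of $F_k$ are independent with mean $O(1/N)$. So the
number of non-zero ones with an endpoint in that set is binomial with mean
$O(L)$, and it exceeds $CL$ with probability at most $N^{-2}$.

\subsection{A reference random walk}

For an integer $k\in[\sigma L,S]$, let $\tilde\omega_k$ be the matrix on
$G\times G$ of the pairs that are open at time $s_0$ or are proposed during
$(s_0,k]$. It does not involve the opinions after time $s_0$. Let $d_k(v)\ge cL$
be its row sums and $Q_k(v,u):=\tilde\omega_k(v,u)/d_k(v)$. Let $J$ be the
matrix on $G\times G$ with all entries equal to $1/|G|$.

Fix $\gamma>0$ and let $s$ be the largest multiple of $\gamma L$ not exceeding
$k$. By (\ref{rejected}) and Lemma \ref{graph}(a), the matrix $\tilde\omega_k$,
extended by zero, differs from $A_s$ in at most $(2\gamma+o(1))NL$ entries. Use
(\ref{sparse}), together with (\ref{seginer}) for the boundedly many matrices
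$A_s$ involved. Letting $\gamma\to0$ gives
$\max_k\|\tilde\omega_k-kJ\|=o(L)$. Thus $Q_k$ is within $o(1)$ in norm of
$\mathrm{diag}(k/d_k)J$. Since $Q_k\one=\one$, this also gives
$\|k/d_k-\one\|_2=o(1)$. So there is a deterministic sequence
$\varepsilon_N\to0$, with $\varepsilon_N\ge1/L$, such that w.h.p.
\[
\max_k\|Q_k-J\|\le\varepsilon_N\ .
\]
Put $\ell:=\lceil L/\log(1/\varepsilon_N)\rceil$, so that $\ell=o(L)$ and
$\varepsilon_N^\ell\le1/N$.

Write $Q=Q_k=J+Z$, and let $g_j:=\one^{\top}Q^j$. As $ZJ=0$, we have
$Q^j=J(I+Z+\dots+Z^{j-1})+Z^j$. Hence, for every $j$ and every row vector $f$,
\begin{equation}\label{mix}
\|g_j-\one^{\top}\|_2\le2\varepsilon_N\ ,\qquad
\|fQ^\ell-\bar fg_\ell\|_\infty\le N^{-1/2}\|f\|_\infty\ .
\end{equation}

\begin{lemma}\label{reference}
Let $K:=C_0/\sigma+3$. If $\delta$ is small enough in terms of $\sigma,\eta,q$,
then w.h.p., for all $k$, all $j\le\ell$ and all $z\in\V$, we have $g_j\le K$
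and
\begin{equation}\label{ref}
\sum_{v\in G}A_k(v,z)\Big|\frac{g_j(v)}{d_k(v)}-\frac1k\Big|\le\eta\ .
\end{equation}
\end{lemma}

\begin{proof}
If (\ref{ref}) holds for all $z$, then $g_{j+1}\le C_0L/k+\eta\le K$. By
induction it is enough to deduce (\ref{ref}) from $g_0,\dots,g_j\le K$.

The terms with $v\in B'\cup\{z\}$ contribute $O(1/L)$, by Lemma
\ref{graph}(c). For the other $v$ we have $|d_k(v)-k|\le4\delta L\le k/2$, so
\[
\Big|\frac{g_j(v)}{d_k(v)}-\frac1k\Big|\le\frac{|g_j(v)-1|}{k}
+\frac{8K\delta L}{k^2}\ .
\]
The last term contributes at most $8KC_0\delta/\sigma^2$ in total. The first,
summed over the $v$ with $A_{s_0}(v,z)=1$, contributes at most
$K\epsilon(\delta)/\sigma$. Choose $\delta$ so that these two bounds add up to
at most $\eta/2$. Let $\Lambda$ be the set of $v\in G\setminus\{z\}$ such that
$(v,z)$ is proposed during $(s_0,k]$. It remains to show that
$\sum_{v\in\Lambda}|g_j(v)-1|=o(L)$.

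Define $Q^z$ and $g_j^z$ like $Q$ and $g_j$, but ignoring the proposals in
column $z$ after time $s_0$. The matrices $Q$ and $Q^z$ differ in at most
$C_0L$ rows, each by $O(1/L)$ in $\ell^1$. Since
$g_j-g_j^z=\sum_{l<j}g_l(Q-Q^z)(Q^z)^{j-1-l}$, we get
\begin{equation}\label{loo}
\sum_{v\in G}|g_j(v)-g_j^z(v)|\le C\ell=o(L)\ .
\end{equation}
Put $\chi:=\min\{|g_j^z-1|,K\}$. Then $|g_j-1|\le\chi+|g_j-g_j^z|$, and
$\sum_G\chi\le3\varepsilon_NN$ by (\ref{mix}) and (\ref{loo}). Conditionally on
$G$ and $\chi$, the events $\{v\in\Lambda\}$ are independent and have
probability at most $S/N$. For fixed $\gamma>0$ and large $N$, Chernoff's bound
therefore gives
\[
\mathbb{P}\Big\{\sum_G\chi\le3\varepsilon_NN,\ \sum_\Lambda\chi>\gamma L\Big\}
\le\Big(\frac{3e\varepsilon_NS}{\gamma L}\Big)^{\gamma L/K}\le N^{-2}\ .
\]
This estimate does not use the induction hypothesis. W.h.p.\ the event occurs
for none of the $O(NL^2)$ triples $(z,j,k)$, which completes the proof.
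\end{proof}

\subsection{The influence of the holdouts}

Fix a realization of the system and a time $s\in[\sigma L,S]$. Let
$r_1>r_2>\cdots$ be the proposal times in $(\sigma L,s]$, and put
$P_j:=P(\omega_{r_j-})$. The \emph{backward walk} starts from a uniform point
$\zeta_0$ of $G$ and goes from $\zeta_{j-1}$ to $\zeta_j$ according to $P_j$.
It is \emph{absorbed} at the first $j$ with $\zeta_j\in\HH(r_j-)$. For
$i\in\HH(r_j-)$, let $\pi_j(i)$ be the probability of absorption at $i$ at step
$j$, given that the walk was not absorbed earlier.

\begin{lemma}\label{hazard}
W.h.p., for all $s$, $j$ and $i\in\HH(r_j-)$, we have $N\pi_j(i)\le C$. If
moreover $i\in\HH(r_j)$ and $A(b,i)=0$ for all $b\in B\setminus\{i\}$, then
\[
\Big|N\pi_j(i)-\frac1{r_j}\sum_{v\ne i}\omega_{r_j-}(v,i)\Big|\le2\eta\ .
\]
\end{lemma}

\begin{proof}
The argument is deterministic on the events established above. Let $M_j$ be the
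probability that the walk is not absorbed in its first $j$ steps. Let $f_j(v)$
be $N$ times the probability that, in addition, $\zeta_j=v$. For $z\in\V$ put
$I_j(z):=\sum_{v\in G}f_j(v)P_{j+1}(v,z)$. We prove by induction on $j$ that
\begin{equation}\label{induction}
I_j\le KM_j\ ,\qquad M_{j+1}\ge(1-L^{-2})M_j\ .
\end{equation}
Assume this for all smaller indices. The constants and error terms below do not
depend on $j$ or $s$.

\emph{Step 1: a rough bound.} While the walk is in $B$, each step moves or
absorbs it with probability at least $1/2$. By Lemma \ref{graph}(d) it can make
only boundedly many moves before leaving $B$. So it remains in $B$, unabsorbed,
for $l$ steps with probability at most $C(3/4)^l$. By (\ref{induction}), for
$j'<j$ it enters a given component of $B$ at step $j'+1$ with probability at
most $CM_{j'}/N$. Summing over the time of entry gives $f_{j'}\le CM_{j'}$ on
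$B$ for all $j'\le j$. A vertex of $G$ can be reached in one step from only
boundedly many vertices of $B$. Therefore
\begin{equation}\label{rough}
f_{j'}\le CM_{j'}\quad\text{on $\V$, for all }j'\le j\ .
\end{equation}

\emph{Step 2: comparison with the reference walk.} Let
$k:=\lceil r_{j+1}\rceil$, $Q:=Q_k$ and $j_0:=\max\{j-\ell,0\}$. Then
$M_{j_0}=(1+o(1))M_j$, and the times $r_{j_0+1},\dots,r_{j+1}$ lie in
$(k-1,k+1]$. At each such time $r$ we have
$|\omega_{r-}-\tilde\omega_k|\le F_k$ on $G\times G$. The row sum of
$\omega_{r-}$ at $u\in G$ thus differs from $d_k(u)$ by at most $C\beta_k(u)$.
Consequently, for $j_0\le j'<j$ and $u,v\in G$,
\[
|P_{j'+1}(u,v)-Q(u,v)|\le\frac CLF_k(u,v)+\frac C{L^2}\beta_k(u)A(u,v)\ .
\]
By (\ref{rough}) and (\ref{beta}), the restrictions of the $f_{j'}$ to $G$
satisfy
\[
f_{j'+1}=f_{j'}Q+e_{j'}\ ,\qquad|e_{j'}|\le CM_j\kappa\ ,\qquad
\kappa(v):=\frac{\beta_k(v)}L+\sum_{b\in B}A(b,v)\ .
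\]
By (\ref{beta}) and Lemma \ref{graph}(c),
\begin{equation}\label{kappa}
\sum_{v\in G}\kappa(v)A(v,z)\le C\qquad\text{for all }z\in\V\ .
\end{equation}
Hence $\|e_{j'}Q\|_\infty\le CM_j/L$. Since $g_l\le K$, a bound of the same
form holds for $e_{j'}Q^l$, $1\le l\le\ell$. As $\ell=o(L)$, all the errors
except the last one contribute $o(M_j)$ to $f_j$ in total.

Furthermore $f_{j_0}Q^{j-j_0}=M_j(g_{j-j_0}+o(1))$. For $j_0=0$ this holds
because $f_0=N/|G|$ on $G$. Otherwise it follows from (\ref{mix}), since by
(\ref{rough}) the mean of $f_{j_0}$ on $G$ is $(1+o(1))M_j$. Altogether,
uniformly on $G$,
\begin{equation}\label{fj}
f_j=M_j\big(g_{j-j_0}+o(1)+O(\kappa)\big)\ .
\end{equation}

\emph{Step 3: conclusion.} In $I_j(z)$, replacing the row sums of
$\omega_{r_{j+1}-}$ by $d_k$ costs $O(M_j/L)$, by (\ref{beta}). Replacing $f_j$
by $M_jg_{j-j_0}$ then costs $o(M_j)$, by (\ref{fj}) and (\ref{kappa}). Since
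$\omega_{r_{j+1}-}\le A_k$, Lemma \ref{reference} gives
\begin{equation}\label{Ij}
\Big|\frac{I_j(z)}{M_j}-\frac1k\sum_{v\in G}\omega_{r_{j+1}-}(v,z)\Big|
\le\eta+o(1)\ .
\end{equation}
In particular $I_j\le KM_j$. For $i\in\HH(r_{j+1}-)$,
\[
NM_j\,\pi_{j+1}(i)=I_j(i)+\sum_{b\in B}f_j(b)P_{j+1}(b,i)\le CM_j\ .
\]
There are at most $N^{1-c}$ holdouts, so the second inequality in
(\ref{induction}) follows. Under the additional hypotheses on $i$ we have
$f_j(i)=0$, and the sum over $B$ vanishes. Then (\ref{Ij}) gives the last
claim.
\end{proof}

To count the listeners of the holdouts we use Meyer's time change theorem (see
\cite{BN}). It concerns finitely many counting processes with no common jumps
and with continuous unbounded compensators. When each is run on the clock given
by its own compensator, they become independent unit Poisson processes,
independent of the initial $\sigma$-algebra.

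The accepted off-diagonal proposals in row $i$, and those in column $i$, both
have intensity $\lambda_s(X_i(s))$. Let $E_i$ be the first point of the
time-changed row process, and let $Y_i$ be the time-changed column process. The
$E_i$ are i.i.d.\ standard exponential variables. Each $Y_i$ is a unit Poisson
process independent of $E_i$. Placing the proposals of the other rows in the
initial $\sigma$-algebra shows that $E_i$ is also independent of those
proposals. Finally,
\begin{equation}\label{threshold}
i\in\HH(s)\iff E_i>h_s(x_i)\ .
\end{equation}
For such $i$ and $s\le S$, Lemma \ref{graph}(b) shows that
$\sum_{v\ne i}\omega_s(v,i)$ differs from $Y_i(h_s(x_i))$ by at most $1$.

\begin{lemma}\label{counts}
For every $\gamma>0$ there is $c>0$ such that w.h.p., for all $s\le S$,
\begin{equation}\label{lower}
n(s)+1\ge N^{1-\gamma}e^{-h_*(s)}\ ,
\end{equation}
and all but at most $N^{-c}n(s)$ holdouts $i$ satisfy
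\[
h_s(x_i)\le h_*(s)+\gamma L\ ,\qquad
\Big|\sum_{v\ne i}\omega_s(v,i)-h_*(s)\Big|\le3\gamma L\ ,\qquad
\sum_{b\in B\setminus\{i\}}A(b,i)=0\ .
\]
\end{lemma}

\begin{proof}
Cover $\supp\mu$ by finitely many open intervals of length $\varepsilon$ and
positive $\mu$-measure. Each contains at least $cN$ of the $x_i$. By Chernoff's
bound, w.h.p.\ for every integer $0\le h\le(1-\varepsilon)L$ each interval
contains at least $cNe^{-h}/2$ of the $x_i$ with $E_i>h$. On an interval
containing a minimizer of $h_s$ over $\supp\mu$ we have
$h_s\le h_*(s)+C\varepsilon L$, with $C$ depending only on $p$. Take
$h:=\lceil h_*(s)+C\varepsilon L\rceil$ and $\varepsilon<\gamma/(C+1)$. If
$h\le(1-\varepsilon)L$, then (\ref{lower}) follows from (\ref{threshold}).
Otherwise its right-hand side is at most $1$.

Call $i$ \emph{irregular} if $\sup_{h\le S}|Y_i(h)-h|>\gamma L$, or if
$A(b,i)=1$ for some $b\in B\setminus\{i\}$. Each of these two events is
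independent of $E_i$ and has probability at most $N^{-c'}$, for some
$c'\in(0,\gamma]$. Consider the number of $i$ that either are irregular with
$E_i>h$, or have $E_i>h+\gamma L$. Its expectation is at most
$3N^{1-c'}e^{-h}$. By Markov's inequality, w.h.p.\ it is at most
$N^{1-c'/2}e^{-h}$ for all integers $0\le h\le S$.

Since $x_i\in\supp\mu$, we have $h_s(x_i)\ge h_*(s)$. So, for
$h=\lfloor h_*(s)\rfloor$, this number counts every holdout violating one of
the three conditions. By (\ref{lower}) with $c'/4$ in place of $\gamma$, it is
at most $eN^{-c'/4}(n(s)+1)$. This proves the claim when $n(s)\ge1$, and
otherwise there is nothing to prove.
\end{proof}

\begin{proof}[Proof of Proposition \ref{reduction}]
Since $h_*(s)\le s$, (\ref{lower}) gives $T_0\ge L/2$ w.h.p. Since
$\max_iE_i\le3L/2$ w.h.p., (\ref{threshold}) gives $T_0\le S-1$.

Let $s\in[2\sigma L,S]$. Recall that $X(s)=P_1\cdots P_jX(r_j-)$, and that a
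holdout $i$ has opinion $x_i$. So the mean of $X(s)$ on $G$ is the expected
initial opinion of the holdout at which the backward walk is absorbed, up to an
error bounded by the probability that it is not absorbed. By (\ref{mhat}),
$\hat m(s)$ has the same description for an ideal absorption scheme, in which
$\pi_j(i)$ is replaced by $\hat\pi_j(i):=\theta_{r_j}/N$. The ideal scheme
fails to absorb with probability $o(1)$, because holdouts are present during
the order $NL$ steps of $(\sigma L,2\sigma L]$.

By Lemma \ref{hazard}, and Lemma \ref{counts} with $\gamma=\eta\sigma$,
\[
\sum_i|\pi_j(i)-\hat\pi_j(i)|\le\frac{6\eta}q\sum_i\hat\pi_j(i)
+\frac CN\big(n(r_j-)-n(r_j)\big)\ .
\]
Couple the two schemes optimally at each step. To bound the probability that
they ever disagree, multiply this inequality by the probability that the ideal
scheme reaches step $j$ and sum over $j$. The result is at most
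$6\eta/q+C|B|/N$. Hence the mean of $X(s)$ on $G$ is within $12\eta/q+o(1)$ of
$\hat m(s)$. By Lemma \ref{bulk}, the same holds for every $X_v(s)$ with
$v\in G$, uniformly in $s$. As $|B|=o(N)$ and $\sigma,\eta$ are arbitrary, we
obtain (\ref{red1}).

For (\ref{red2}) it remains to consider $v\in B$. Run the backward walk from
$v$ at time $T_0+1$. There are no holdouts after $T_0$. So, as in Step 1 above,
the walk reaches $G$ within $L$ steps with probability $1-o(1)$. These steps
all occur after $T_0$, when $\hat m$ is constant. The bound just proved on $G$
gives (\ref{red2}).
\end{proof}

\section{Very large system evolution}\label{large}

Except in the proof of Theorem \ref{flat}, we now also impose Assumption
\ref{a2}.

\subsection{Selection of the extreme opinions}

For $s<T_0$, let $\mu_s$ be the empirical distribution of the opinions of the
holdouts, and let $y(s)$ be its mean. Removing $i$ from a set of $n$ holdouts
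changes $y$, $\Var\mu_s$ and $\log n$ respectively by
\[
\frac{y-x_i}n\ ,\qquad\frac{\Var\mu_s-(x_i-y)^2}n\ ,\qquad-\frac1n\ ,
\]
up to $O(n^{-2})$. This happens at rate $\lambda_s(x_i)$. Compensating the
jumps gives a finite-population form of Price's covariance identity \cite{Pr}.
For $R\ge2$ and $s\le T_R$,
\begin{align}
y(s)&=y(0)-\int_0^s\Cov_{\mu_r}\big(\lambda_r(x),x\big)\,dr
+\mathcal{E}_1(s)\ ,\label{mean}\\
\Var\mu_s&=\Var\mu_0-\int_0^s\Cov_{\mu_r}\big(\lambda_r(x),(x-y(r))^2\big)\,dr
+\mathcal{E}_2(s)\ ,\label{var}\\
\log n(s)&=L-\int_0^s\mu_r[\lambda_r]\,dr+\mathcal{E}_3(s)\ .\label{logn}
\end{align}
Each $\mathcal{E}_l$ is a martingale with quadratic variation at most
$\sum_{n>R}n^{-2}$, plus a term $O(1/R)$. By Doob's inequality,
\begin{equation}\label{doob}
\mathbb{E}\sup_{s\le T_R}|\mathcal{E}_l(s)|\le CR^{-1/2}\ .
\end{equation}

By (\ref{mhat}), each update of $\hat m$ decreases $|\hat m-y|/n$ by
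$\theta_r|\hat m-y|/N$. Each removal of a holdout increases it by at most
$C/n^2$. Since proposals arrive at rate $N$,
\begin{equation}\label{lag}
\mathbb{E}\int_0^{T_R}|\hat m(s)-y(s)|\,ds\le C/R\ .
\end{equation}
By (\ref{red1}), for every $\sigma>0$,
\begin{equation}\label{lambda}
\lambda_s(x)=p(|x-\hat m(s)|)+o(1)\qquad
\text{uniformly in }x\in[0,1],\ s\in[\sigma L,S]\ .
\end{equation}

\begin{lemma}\label{selection}
For each fixed $R\ge0$ we have $T_R=L/\theta+o(L)$. For every
$\sigma\in(0,1/\theta)$ and $\varepsilon\in(0,1/2)$,
\begin{gather}
\sup_{\sigma L\le s<T_0}\big(|\theta_s-\theta|+\mu_s[x(1-x)]\big)=o(1)\ ,
\label{extreme}\\
\lim_{R\to\infty}\limsup_{N\to\infty}\mathbb{P}\Big\{
\sup_{\sigma L\le s\le T_R}|y(s)-1/2|>\varepsilon\Big\}=0\ .\label{balance}
\end{gather}
\end{lemma}

\begin{proof}
By (\ref{lag}), and (\ref{lambda}) with $\sigma$ arbitrarily small,
\begin{equation}\label{replace}
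\int_0^{T_2}\sup_x\big|\lambda_s(x)-p(|x-y(s)|)\big|\,ds=o(L)\ .
\end{equation}
For a probability measure $\nu$ on $[0,1]$ with mean $y$, put
\begin{align*}
\Phi(\nu)&:=-\Cov_\nu\big(p(|x-y|),(x-y)^2\big)\ ,\\
\Psi(\nu)&:=\max\{p(y),p(1-y)\}-\nu[p(|x-y|)]\ .
\end{align*}
Since $p$ is strictly decreasing, $\Phi\ge0$, with equality only if $|x-y|$ is
$\nu$-a.s.\ equal to a constant $d$. In that case
$\nu=\frac12(\delta_{y-d}+\delta_{y+d})$, so $d\le\min\{y,1-y\}$ and
$\Psi(\nu)\le0$. Both functionals are weakly continuous. By compactness, for
every $\gamma>0$ there is $C_\gamma$ such that $\Psi\le\gamma+C_\gamma\Phi$.

By (\ref{var}), (\ref{doob}) and (\ref{replace}),
$\int_0^{T_2}\Phi(\mu_s)\,ds=o(L)$. In the same way (\ref{logn}) gives
$\int_0^{T_2}\mu_s[p(|x-y(s)|)]\,ds=L+o(L)$. Hence
\[
\int_0^{T_2}\max\{p(y),p(1-y)\}\,ds\le L+o(L)\ .
\]
On the other hand, (\ref{lower}) gives $h_*(T_2)\ge L-o(L)$. Because
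$0,1\in\supp\mu$, this and (\ref{replace}) imply
\[
\int_0^{T_2}p(y)\,ds\ge L-o(L)\ ,\qquad\int_0^{T_2}p(1-y)\,ds\ge L-o(L)\ .
\]
The three inequalities force $\int_0^{T_2}|p(y)-p(1-y)|\,ds=o(L)$, and
therefore
\begin{equation}\label{average}
\int_0^{T_2}|y(s)-1/2|\,ds=o(L)\ .
\end{equation}
They also give $\theta T_2=L+o(L)$. For fixed $R$, the expectation of
$T_0-T_R$ is bounded, and the first claim follows.

By (\ref{replace}) and (\ref{average}),
$h_s(x)=s\,p(|x-1/2|)+o(L)$ uniformly in $x$ and $s\le T_0$. In particular
$h_*(s)=\theta s+o(L)$. For $s\ge\sigma L$ and $x$ in a fixed compact subset of
$(0,1)$, we get $h_s(x)\ge h_*(s)+cL$. By Lemma \ref{counts}, only a fraction
$o(1)$ of the holdouts have such opinions. This proves (\ref{extreme}).

By (\ref{extreme}) and (\ref{lambda}), on $[\sigma L/2,T_R]$ the drift in
(\ref{mean}) equals
\[
y(1-y)\big(p(y)-p(1-y)\big)+o(1)+O(|\hat m-y|)\ .
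\]
W.h.p.\ the sum of the first two terms points towards $1/2$ whenever
$\varepsilon/2\le|y-1/2|\le\varepsilon$. By (\ref{average}), w.h.p.\
$|y-1/2|<\varepsilon/2$ at some time in $[\sigma L/2,\sigma L]$. Up to $T_R$,
the jumps of $y$ are at most $1/R$. So, for large $R$, a later outward crossing
of that range requires
\[
2\sup_{s\le T_R}|\mathcal{E}_1(s)|+C\int_0^{T_R}|\hat m-y|\,ds
\ge\frac\varepsilon2-\frac2R\ .
\]
Now (\ref{doob}), (\ref{lag}) and Markov's inequality give (\ref{balance}).
\end{proof}

\subsection{The limit process}

Lemma \ref{selection} balances the two groups of extreme holdouts only to first
order. The next result shows that this is enough to determine the outcome.

\begin{proposition}\label{entrance}
There is a probability measure $\nu_p$ such that $\nu_{a_k,b_k,m_k}\to\nu_p$
weakly whenever $a_k,b_k\to\infty$ and $a_k/b_k\to1$, for any choice of
$m_k\in[0,1]$. It is symmetric about $1/2$ and satisfies (\ref{tail}).
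\end{proposition}

\begin{proof}
In this proof $c$ and $C$ depend only on $p$. Let $\Pi_0,\Pi_1$ be independent
Poisson processes on $\mathbb{R}$ with intensity $e^{-h}dh$, and let $\Pi_i(h)$
be the number of points larger than $h$. Almost surely $e^h\Pi_i(h)\to1$ as
$h\to-\infty$.

Start a level $\tau$ at the $(a+1)$-th largest point of $\Pi_0$, and a level
$\tau+\Delta$ at the $(b+1)$-th largest point of $\Pi_1$. Raise them at speeds
$p(m)$ and $p(1-m)$. The points above the starting levels exceed them by
i.i.d.\ standard exponential amounts. So $a=\Pi_0(\tau)$ and
$b=\Pi_1(\tau+\Delta)$ realize (\ref{limit}), for all initial conditions at
once. Using $\tau$ as time, we have
\begin{equation}\label{ode}
\frac{d\Delta}{d\tau}=\varphi(m):=\frac{p(1-m)}{p(m)}-1\ ,\qquad
\frac{d\psi(m)}{d\tau}=b(1-m)-am\ ,
\end{equation}
where $\psi$ is a primitive of $p/\theta$. The function $\varphi$ is increasing
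and Lipschitz, with $\varphi(1/2)=0$. The level $\tau+\Delta$ rises at speed at
least $q$.

Along the given sequence, the starting value of $\tau$ tends a.s.\ to $-\infty$
and that of $\Delta$ tends to $0$. We show that the final values of $m$ a.s.\
form a Cauchy sequence. Interlacing two sequences then shows that the limit
does not depend on the sequence.

Fix a small $\eta>0$. Choose $\tau_*<0$ so that
$|\log(e^h\Pi_i(h))|\le\eta/2$ for $h\le\tau_*+1$ and $i=0,1$. We will decrease
$\tau_*$ further, depending only on $\eta,\Pi_0,\Pi_1$.

\emph{Step 1: if $|\Delta|\le\eta$ at the start, then $|\Delta|\le2\eta$ up to
$\tau_*$.} Put $y:=b/(a+b)$. Between jumps, $|m-y|/(a+b)$ decreases at rate at
least $c|m-y|$. At a jump it increases by at most $C/(a+b)^2$. So the integral
of $|m-y|$ up to $\tau_*$ is at most $Ce^{\tau_*}$. If $\Delta\ge\eta$, then
$b\le a$, so $\varphi(m)\le C|m-y|$. Likewise $\varphi(m)\ge-C|m-y|$ if
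$\Delta\le-\eta$. The claim follows once $Ce^{\tau_*}<\eta$.

\emph{Step 2: comparison of two solutions up to $\tau_*$.} Take two solutions
$(\Delta,m)$ and $(\tilde\Delta,\tilde m)$ far along the sequence, and let
$\tau_1$ be the later of their starting times. Put
\[
D:=\Delta-\tilde\Delta\ ,\qquad u:=\psi(m)-\psi(\tilde m)\ ,\qquad
D^*:=\max_{[\tau_1,\tau_*]}|D|\ .
\]
Step 1, applied with arbitrarily small $\eta$, shows that $D(\tau_1)\to0$ as
both indices diverge. The two solutions have the same $a$. So, by (\ref{ode}),
\[
D'=\kappa u\ ,\qquad u'=-\rho u+f\ ,\qquad f:=(b-\tilde b)(1-\tilde m)\ ,
\]
with coefficients $0\le\kappa\le C$ and $\rho\ge0$, where $\rho\ge ce^{-\tau}$
for $\tau\le\tau_*$. Note that $fD\le0$. The lower bound on $\rho$ gives
\begin{equation}\label{decay}
\int_{\tau'}^{\tau_*}\exp\Big(-\int_{\tau'}^\tau\rho\Big)\,d\tau
\le Ce^{\tau'}\ ,\qquad\tau_1\le\tau'\le\tau_*\ .
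\end{equation}
Write $u=u_0+u_1$, where $u_0'=-\rho u_0$ and $u_1(\tau_1)=0$. By
(\ref{decay}), $\int_{\tau_1}^{\tau_*}|u_0|\le Ce^{\tau_1}$.

A point $h$ of $\Pi_1$ contributes to $b-\tilde b$ only while it lies between
the two levels. Before $\tau_*$, this lasts a time at most $D^*/q$, contained
in $[h-2\eta,h+2\eta]$. Fix $\tau\le\tau_*$. There are at most
$C\eta e^{-\tau}$ points in $[\tau-3\eta,\tau+2\eta]$. The contribution to
$u_1(\tau)$ of a point $h<\tau-3\eta$ is damped by a factor at most
$\exp(-c\eta e^{-h})$. These factors are a.s.\ summable over $\Pi_1$. We take
$\tau_*$ so negative that their sum over $h\le\tau_*$ is at most
$\eta e^{-\tau_*}$. Then
\begin{equation}\label{u1}
|u_1(\tau)|\le C\eta e^{-\tau}D^*\ ,\qquad\tau_1\le\tau\le\tau_*\ .
\end{equation}

Suppose $D^*=D(\tau_3)>0$; the negative case is symmetric. Let $\tau_2$ be the
last zero of $D$ before $\tau_3$, or $\tau_1$ if there is none. On
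$[\tau_2,\tau_3]$ we have $f\le0$, and hence
$u_1(\tau)\le|u_1(\tau_2)|\exp(-\int_{\tau_2}^\tau\rho)$. Integrating
$D'=\kappa u$ and using (\ref{decay}) and (\ref{u1}), we obtain
\[
D^*\le|D(\tau_1)|+Ce^{\tau_1}+C\eta D^*\ .
\]
Choose $\eta$ with $C\eta\le1/2$. Then $D^*\to0$ as both indices diverge. By
(\ref{u1}) and the decay of $u_0$, also $u(\tau_*)\to0$.

\emph{Step 3: after $\tau_*$.} Only finitely many points remain. The same bound
on the time that a point spends between the two levels gives
\[
|u(\tau)|\le|u(\tau_*)|+q^{-1}\Pi_1(\tau_*-2\eta)\max_{[\tau_*,\tau]}|D|\ .
\]
All points are passed by a time depending only on $\tau_*,\Pi_0,\Pi_1$ and $q$.
Since $|D'|\le C|u|$, Gronwall's lemma shows that the difference of the final
values of $m$ and $\tilde m$ tends to $0$. This proves the convergence.

Each $\nu_{a,a,1/2}$ is symmetric about $1/2$, and so is $\nu_p$. Starting from
$(a,a,1/2)$, the process reaches the counts $(1,0)$ with probability $1/2$.
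From then on $\dot m=-\theta m$, and the last jump has rate at most $1$. With
conditional probability at least $\varepsilon^{1/\theta}$, that jump takes
longer than $\theta^{-1}\log(1/\varepsilon)$, and the final value is at most
$\varepsilon$. Since $[0,\varepsilon]$ is closed, the bound passes to the limit
and gives (\ref{tail}).
\end{proof}

\subsection{Consensus time and consensus value}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $R\ge2$. By (\ref{extreme}), each of the $R$ holdouts at time $T_R$ has an
opinion within $o(1)$ of $0$ or of $1$. Let $a$ and $b$ be the sizes of the two
groups, so that $b/R=y(T_R)+o(1)$.

Given the past at $T_R$, the residual thresholds $E_i-h_{T_R}(x_i)$ of these
holdouts are i.i.d.\ standard exponential variables, by the time change
theorem. Use them to drive the process (\ref{limit}) started at
$(a,b,\hat m(T_R))$. By (\ref{lambda}), the true removal rates are
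$p(\hat m)+o(1)$ and $p(1-\hat m)+o(1)$. By (\ref{mhat}), (\ref{extreme}) and
the law of large numbers for the proposals, $\hat m$ satisfies the integral
form of the equation in (\ref{limit}) up to $o(1)$ on bounded time intervals.

All removal rates are at least $q/2$. So, on a bounded interval, the time
during which a given holdout is present in just one of the two systems is at
most $C\int|\hat m-m|+o(1)$. Gronwall's lemma gives $\hat m-m=o(1)$ on bounded
intervals. Both systems lose their last holdout within a time of bounded
expectation. Together with Proposition \ref{reduction}, this gives, for every
continuous $\phi$,
\[
\mathbb{E}\,\phi(X^\infty)=\mathbb{E}\,\nu_{a,b,\hat m(T_R)}[\phi]+o(1)\ .
\]
Let $N\to\infty$ and then $R\to\infty$. By (\ref{balance}), $b/R\to1/2$ in
probability. Proposition \ref{entrance} then gives (iii).

When $a,b\ge1$ we have $W(T_R)\ge1-o(1)$. By (\ref{balance}), this event has
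probability as close to $1$ as we wish for large $R$ and $N$. On the other hand
$W(T_0+1)=o(1)$, by (\ref{red2}). By Lemma \ref{selection}, the number of steps
performed by either of these two times is $(1+o(1))NL/\theta$. Since $W$ is
non-increasing, (i) follows.

Finally, step $\lfloor\sigma NL\rfloor$ occurs at a time $s=(\sigma+o(1))L$,
which is w.h.p.\ smaller than $T_R$. By (\ref{mhat}), $\hat m(s)$ is a convex
combination of the values of $y$ on $[\sigma L/2,s]$ and of
$\hat m(\sigma L/2)$, the latter having weight $o(1)$. So (\ref{balance}) gives
$\hat m(s)=1/2+o(1)$, and (\ref{red1}) gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{flat}]
Now $\lambda_s\equiv\theta_s=1-1/N$, and the holdouts are removed in uniformly
random order. For fixed $R$, the opinions of the last $R$ of them, listed
starting from the last, converge in law to $\xi_1,\dots,\xi_R$. The variables
\[
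U_k:=\exp\big(-k(1-1/N)(T_{k-1}-T_k)\big)
\]
are independent, uniform on $[0,1]$, and independent of the order of removal.

Between $T_k$ and $T_{k-1}$, (\ref{mhat}) multiplies the difference between
$\hat m$ and the mean opinion of the last $k$ holdouts by $U_k+o(1)$. So
$\hat m(T_0)$ is given by the first $R$ terms of (\ref{gem}), computed with
these opinions, up to an error of at most $U_1\cdots U_R+o(1)$. Let
$N\to\infty$ and then $R\to\infty$. Proposition \ref{reduction} gives the
convergence.

Put $w_k:=U_1\cdots U_{k-1}(1-U_k)$, so that $\sum_kw_k=1$ a.s. The sample
means of orders $k$ and $l$ have covariance $\Var\mu/\max\{k,l\}$. Moreover
\[
\mathbb{E}\sum_{k,l\le n}w_kw_l=\mathbb{E}(1-U_1\cdots U_n)^2
=1-2\cdot2^{-n}+3^{-n}\ .
\]
Taking differences in $n$, the variance of (\ref{gem}) equals
\[
\Var\mu\sum_{n\ge1}\frac{2\,(2^{-n}-3^{-n})}{n}=2\log(4/3)\Var\mu\ .
\]
\end{proof}

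\begin{thebibliography}{CFMW}

\bibitem[BN]{BN} T. C. Brown, M. G. Nair, \emph{A simple proof of the
multivariate random time change theorem for point processes}, J. Appl. Probab.
\textbf{25} (1988).

\bibitem[CF]{CF} G. Como, F. Fagnani, \emph{Scaling limits for continuous
opinion dynamics systems}, Ann. Appl. Probab. \textbf{21} (2011);
arXiv:1003.3384.

\bibitem[CFMW]{CFMW} Y. Chen, J. Fan, C. Ma, K. Wang, \emph{Spectral method and
regularized MLE are both optimal for top-$K$ ranking}, Ann. Statist.
\textbf{47} (2019).

\bibitem[CoF]{CoF} C. Cooper, A. Frieze, \emph{Stationary distribution and
cover time of random walks on random digraphs}, J. Combin. Theory Ser. B
\textbf{102} (2012); arXiv:1103.4317.

\bibitem[DAWF]{DAWF} G. Deffuant, F. Amblard, G. Weisbuch, T. Faure, \emph{How
can extremism prevail? A study based on the relative agreement interaction
model}, J. Artif. Soc. Soc. Simul. \textbf{5} (2002).

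\bibitem[FH]{FH} P. Frasca, J. M. Hendrickx, \emph{On the mean square error of
randomized averaging algorithms}, Automatica \textbf{49} (2013);
arXiv:1111.4572.

\bibitem[FZ]{FZ} F. Fagnani, S. Zampieri, \emph{Asymmetric randomized gossip
algorithms for consensus}, IFAC World Congress (2008).

\bibitem[GGL]{GGL} J. G\'omez-Serrano, C. Graham, J.-Y. Le Boudec, \emph{The
bounded confidence model of opinion dynamics}, Math. Models Methods Appl. Sci.
\textbf{22} (2012); arXiv:1006.3798.

\bibitem[GJ]{GJ} B. Golub, M. O. Jackson, \emph{Na\"{\i}ve learning in social
networks and the wisdom of crowds}, Amer. Econ. J. Microeconomics \textbf{2}
(2010).

\bibitem[GS]{GS} M. Gianfelice, G. Scola, \emph{The consensus problem for
opinion dynamics with local average random interactions}, arXiv:2204.05689.

\bibitem[Kr]{Kr} U. Krause, \emph{A discrete nonlinear and non-autonomous model
of consensus formation}, in Communications in Difference Equations, Gordon and
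Breach (2000).

\bibitem[Pr]{Pr} G. R. Price, \emph{Selection and covariance}, Nature
\textbf{227} (1970).

\bibitem[PTJ]{PTJ} V. M. Preciado, A. Tahbaz-Salehi, A. Jadbabaie, \emph{On
asymptotic consensus value in directed random networks}, arXiv:1004.3527.

\bibitem[Se]{Se} Y. Seginer, \emph{The expected norm of random matrices},
Combin. Probab. Comput. \textbf{9} (2000).

\bibitem[TL]{TL} B. Touri, C. Langbort, \emph{On endogenous random consensus
and averaging dynamics}, arXiv:1401.3217.

\end{thebibliography}

\end{document}
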